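# Score-Based Generative Models Can Find the Manifold and Miss the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based generative model (SGM) whose score error satisfies a Girsanov condition generates a distribution equivalent to the data distribution. For errors bounded by $\varepsilon(t)$ at noise level $t$, this covers the case $\int_0^1\varepsilon^2\,dt<\infty$. We determine how far the condition can be relaxed for an arbitrary compactly supported data distribution. The answer is an integral test in which $\varepsilon^2$ is weighted by the local dimension of the data. Where the integral diverges, we construct a smooth score within the error bound whose output has the correct support but is singular to the data. Where it converges, every score within the bound gives an equivalent output, provided $\varepsilon(t)=O((t\log\log(1/t))^{-1/2})$. This proviso is sharp. In particular, the Girsanov threshold cannot be improved for any data of positive dimension, while zero-dimensional data have a continuum of different thresholds.

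## 1 Introduction

Score-based generative models add noise to the data and then learn to remove it (Song et al., 2021). Let $\mu$ be the data distribution on $\mathbb R^d$, with support $\mathcal M$. We take the forward process to be $X_t=X_0+B_t$ for $t\le1$, where $X_0\sim\mu$, and write $p_t$ for its density. Given an approximation $s(x,t)$ of the score $\nabla\log p_t(x)$, one runs the reverse SDE
$$dY_u=s(Y_u,1-u)\,du+d\bar B_u,\qquad Y_0\sim\mu_{\rm prior}.\tag{1}$$
The output $\mu_{\rm sample}$ is the law of $\lim_{u\to1}Y_u$.

Pidstrigach (2022) proved that, under a Girsanov condition on the score error, $\mu_{\rm sample}$ and $\mu$ are *equivalent*, meaning that they have the same null sets. This is stronger than having the same support: a property holds for almost every data point exactly when it holds for almost every sample. Suppose that
$$|s(x,t)-\nabla\log p_t(x)|\le\varepsilon(t)\qquad\text{for all }x,t.\tag{2}$$
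We call such a measurable $s$ *admissible*. By Novikov's condition, equivalence holds for all admissible scores if $\int_0^1\varepsilon^2\,dt<\infty$.

Later work showed that samples reach $\mathcal M$ under much weaker conditions. Alieva et al. (2026) allow a fixed relative error when $\mathcal M$ is a smooth manifold. Li et al. (2025) and Chandramoorthy and de Clercq (2025) study other forms of support robustness. For empirical measures, Liao (2026) shows that singular path laws can have equivalent endpoints. Khelifa et al. (2026) and Giapitzakis et al. (2026) improve on path-space bounds for the distance between $\mu_{\rm sample}$ and $\mu$. The latter paper and Dupuis et al. (2026) also give tightness results for particular examples or long time horizons.

These results leave open when equivalence itself breaks down for a given $\mu$. Girsanov's theorem compares entire paths, whereas the output is only the endpoint, so the answer must depend on the data. We show that it depends on
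$$D_t(y)=d+2t\,\partial_t\log p_t(y).$$
This is the *local dimension* of $\mu$ at the point $y$ and scale $\sqrt t$, as used for dimension estimation by Tempczyk et al. (2022) and Kamkari et al. (2024). Define the *stable set*
$$G=\Big\{y\in\mathcal M:\ \int_0^1\varepsilon(t)^2D_t(y)\,dt<\infty\Big\}.\tag{3}$$
All our statements are made under the two standing assumptions of Section 2.

**Main result.** *There is a smooth admissible score whose output is singular to the restriction of $\mu$ to $\mathcal M\setminus G$. If $\varepsilon(t)=O((t\log\log(1/t))^{-1/2})$, then the output of every admissible score is equivalent to $\mu$ on $G$. For every $\varepsilon$ that violates this growth bound, the second statement fails for some $\mu$.*

No smoothness, density or doubling property of $\mu$ is assumed. The following special cases illustrate the test.

**Corollary 1.**

*(a) Suppose that $\liminf_{r\to0}\log\mu(B(y,r))/\log r>0$ for $\mu$-almost every $y$. This holds for any density on a manifold of dimension at least one. If $\int_0^1\varepsilon^2\,dt=\infty$, some smooth admissible score gives $\mu_{\rm sample}\perp\mu$.*

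*(b) If $\mu$ has no atoms, some smooth score with uniform error $o(t^{-1/2})$ gives $\mu_{\rm sample}\perp\mu$.*

*(c) Let $p>1$, and let $\mu$ be the law of $\sum_{k\ge1}b_k3^{-k^p}$ for independent fair bits $b_k$. Let $\varepsilon(t)=t^{-1/2}(4+\log(1/t))^{-\beta}$ with $0<\beta\le1$. If $\beta>1/(2p)$, every admissible score gives an output equivalent to $\mu$. Otherwise some admissible score gives a singular output.*

*(d) Every atom of every data distribution keeps positive mass under every admissible score if and only if $\varepsilon(t)=O((t\log\log(1/t))^{-1/2})$.*

In all these cases $\mu_{\rm sample}$ has support exactly $\mathcal M$. In (b), the predicted noise $-\sqrt t\,s$ even becomes uniformly exact as $t\to0$. Nevertheless, a suitable test distinguishes a single sample from a data point with probability one.

The dichotomy is in the spirit of Kakutani (1948) and of the square Dini condition for elliptic measure (Caffarelli et al., 1981; Fabes et al., 1984). Our construction uses a size-biasing argument of the kind introduced by Kahane and Peyrière (1976). It also uses a random key whose average effect vanishes, as in distortion-free watermarking (Kuditipudi et al., 2023). The equations for the posterior are those of stochastic localization (Eldan, 2013; Benton et al., 2024). Khelifa et al. (2026) also apply Girsanov's theorem to a substitute process; theirs preserves all marginals, whereas ours preserves only the endpoint.

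Section 2 states the assumptions, and Section 3 gives the properties of $D_t$ that we need. Section 4 contains the two halves of the test. Section 5 shows that the growth bound is sharp. Proofs are in the appendix.

## 2 The data and the score error

**Assumption 1.** The support $\mathcal M$ is compact, and $\mu_{\rm prior}$ is equivalent to Lebesgue measure.

**Assumption 2.** The function $\varepsilon:(0,1]\to(0,\infty)$ is $C^1$, $t^{1/2}\varepsilon(t)$ is nondecreasing, and $t^{1/4}\varepsilon(t)$ is nonincreasing.

Assumption 2 covers the range in which the transition occurs. Errors of order $t^{-1/4}$ satisfy Novikov's condition, while errors of order $t^{-1/2}$ can make the output singular for every $\mu$ without atoms. Throughout we use logarithmic time,
$$t=e^{-\tau},\qquad\alpha(\tau)=\sqrt t\,\varepsilon(t).$$
Assumption 2 then reads $-\alpha/4\le\alpha'\le0$.

Away from $t=0$ the true score is Lipschitz and the error is bounded, so (1) has a unique weak solution. Its output always has the correct support.

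**Lemma 1.** *For every admissible score, $Y_u$ converges almost surely as $u\to1$, and $\operatorname{supp}\mu_{\rm sample}=\mathcal M$.*

Other time horizons and the Ornstein–Uhlenbeck forward process reduce to our setting by deterministic changes of space and time. These alter the error bound by bounded factors, which do not affect the test (3).

## 3 Local dimension of the data

Define
$$I_t(y)=-\log\int e^{-|x-y|^2/2t}\mu(dx)\ge0,\qquad\rho_{t,y}(dx)=e^{I_t(y)-|x-y|^2/2t}\mu(dx).$$
Thus $\rho_{t,y}$ is the posterior law of $X_0$ given $X_t=y$. Its mean $m_t(y)$ is the denoiser. Differentiation gives
$$\nabla\log p_t(y)=\frac{m_t(y)-y}{t},\qquad D_t(y)=-2t\,\partial_tI_t(y)=\frac1t\int|x-y|^2\rho_{t,y}(dx).$$
The function $t\mapsto tD_t(y)$ is nondecreasing, since its derivative is a positive multiple of a variance.

To evaluate the test, we compare $I_t$ with the masses of balls, which we take to be open:
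$$e^{-1/2}\mu(B(y,\sqrt t))\le e^{-I_t(y)}\le\mu(B(y,t^{1/4}))+e^{-1/(2\sqrt t)}.\tag{4}$$
Writing $i(\tau)=I_{e^{-\tau}}(y)$ and integrating by parts,
$$\frac12\int_{e^{-\tau}}^1\varepsilon^2D_t(y)\,dt=\int_0^\tau\alpha^2\,di=\alpha(\tau)^2i(\tau)-\alpha(0)^2i(0)+\int_0^\tau i\,d(-\alpha^2).\tag{5}$$
Membership in $G$ therefore depends only on the growth of $i$, up to additive and multiplicative constants. In particular, every atom belongs to $G$.

The construction rests on two lemmas. The first says that a large local dimension forces the denoiser to be wrong on a set of definite size.

**Lemma 2.** *For all $y$ and $t$, there is a ball of radius $1$ inside $B(0,4)$ whose points $\xi$ satisfy*
$$|m_t(y+\sqrt t\,\xi)-y|\ge\tfrac13\sqrt t\,\log\cosh\sqrt{D_t(y)/d}.$$

The second says that scales of small local dimension can be ignored. For integers $j\ge1$ put
$$r_j=e^{-j/2},\qquad\alpha_j=\alpha(j),\qquad D^j(y)=D_{e^{-j}}(y).$$
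We call $j$ *active* for $y$ if $D^j(y)\ge\gamma:=10^{-3}$, and *quiet* otherwise.

**Lemma 3.** *For $\mu$-almost every $y\notin G$, we have $\sum_{j\text{ active for }y}\alpha_j^2D^j(y)=\infty$.*

## 4 Effects of the score error

### 4.1 Outside the stable set

Our first theorem is the lower bound.

**Theorem 1.**

*(i) There is an admissible score $s\in C^\infty(\mathbb R^d\times(0,1])$ such that $\mu_{\rm sample}\perp\mu|_{\mathcal M\setminus G}$.*

*(ii) Let $\mu_{\rm prior}=p_1$. There are admissible scores indexed by a random key $\sigma\sim\nu$, whose outputs $\mu_\sigma$ satisfy*
$$\int\mu_\sigma\,\nu(d\sigma)=\mu,\qquad\mu_\sigma\perp\mu|_{\mathcal M\setminus G}\quad\text{for }\nu\text{-almost every }\sigma.$$

If $\mu(G)=0$, the data distribution is thus an exact mixture of SGM outputs, almost all of which are singular to it. Multiplying $\varepsilon$ by a small constant leaves $G$ unchanged. The score matching error with the usual weight $t$, which is at most $\int_0^1t\,\varepsilon^2\,dt$, can therefore be made arbitrarily small.

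### 4.2 On the stable set

The converse requires a growth bound.

**Assumption 3.** As $t\to0$, $\varepsilon(t)=O((t\log\log(1/t))^{-1/2})$. Equivalently, $\sup_\tau\alpha(\tau)^2\log(2+\tau)<\infty$.

This includes $\varepsilon(t)\asymp t^{-1/2}(\log(1/t))^{-\beta}$ for every $\beta>0$.

**Theorem 2.** *Under Assumption 3, for every admissible score, the restrictions of $\mu_{\rm sample}$ and $\mu$ to $G$ are equivalent.*

Under Assumption 3, the two theorems show that $G$ is the largest set, up to $\mu$-null sets, on which equivalence is guaranteed. In particular, $\mu\ll\mu_{\rm sample}$ holds for all admissible scores if and only if $\mu(G)=1$. If $G=\mathcal M$, the two measures are equivalent.

## 5 Losing an atom

Assumption 3 cannot be weakened. Once it fails, an error that is constant in space can remove an atom carrying almost all of the mass.

**Theorem 3.** *Suppose that Assumption 3 fails, and let $0<\eta<1$. There is a purely atomic $\mu$ on $[0,1]$ with $G=\mathcal M$ and $\mu(\{0\})=1-\eta$, for which the score $s(x,t)=\partial_x\log p_t(x)+\varepsilon(t)$ gives $\mu_{\rm sample}(\{0\})=0$.*

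## 6 Broader impact

These results concern the limits of guarantees for SGMs. They show that correct support and a small score matching error do not imply that samples share the almost sure properties of the data. The key in Theorem 1 is not a practical watermark, since reading it with certainty requires infinite precision.

## 7 Conclusion

For an arbitrary compactly supported data distribution, we identified where the equivalence theorem of Pidstrigach (2022) survives beyond the Girsanov condition. We also found the exact range of regular error bounds for which this answer holds for all data.

The scores in Theorem 1 are adversarial and need not be gradient fields. We treat the continuous-time SDE run to zero noise, and not discretized, deterministic or critically damped samplers. When $\mu(G)=1$ but $G\ne\mathcal M$, Theorem 2 does not rule out extra sample mass on $\mathcal M\setminus G$.

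## A Stochastic prerequisites

Let $\Omega=C([0,\infty),\mathbb R^d)$, with natural filtration $(\mathcal F_\tau)$. We write $\mathcal E$ for the stochastic exponential. A process is called *locally bounded* if it has a deterministic bound on each bounded time interval.

### A.1 Change of measure

Let $W$ be a Brownian motion under a law $Q$ on $\Omega$, and let $h$ be progressive and locally bounded. There is a unique law $Q'$ with density $L_\tau=\mathcal E(\int h\cdot dW)_\tau$ on each $\mathcal F_\tau$. Under $Q'$, the process $W-\int h\,d\tau$ is a Brownian motion (Karatzas and Shreve, 1991, Section 3.5). The two laws are equivalent on $\{0<\limsup_nL_n<\infty\}$ (Durrett, 2019, Theorem 4.3.5).

A continuous local martingale converges wherever its quadratic variation is finite. Hence:

*If $\int_0^\infty|h|^2d\tau<\infty$ on an event $E$, almost surely under both $Q$ and $Q'$, then $Q$ and $Q'$ are equivalent on $E$.*

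### A.2 Markovian projection

Let $dx_\tau=b_\tau\,d\tau+e^{-\tau/2}dW_\tau$, with $\mathbb E\int_0^n|b|\,d\tau<\infty$ for all $n$. There is a measurable $\hat b$ with $\hat b(x_\tau,\tau)=\mathbb E[b_\tau\mid x_\tau]$ for almost every $\tau$. The SDE with drift $\hat b$ and the same diffusion coefficient has a weak solution with the same one-time marginals as $x$ (Brunick and Shreve, 2013, Corollary 3.7).

### A.3 Density points

For every Borel set $A$, we have $\mu(A\cap B(y,r))/\mu(B(y,r))\to1$ as $r\to0$, for $\mu$-almost every $y\in A$ (Mattila, 1995, Corollary 2.14).

## B Studying the posterior

Replacing $\mu_{\rm prior}$ by $p_1$ multiplies the path law by a positive density. We therefore assume $\mu_{\rm prior}=p_1$. Constants $c,C$ may depend on $d$ and $\varepsilon$.

In logarithmic time, $x_\tau=Y_{1-t}$ satisfies
$$dx_\tau=(m_t(x_\tau)-x_\tau)\,d\tau+\sqrt t\,dV_\tau,\qquad dV=dW+v\,d\tau,\qquad x_0\sim p_1,\tag{6}$$
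where $v=\sqrt t\,(s-\nabla\log p_t)$. Admissibility means $|v|\le\alpha$. More generally, a *controlled path* is a solution of (6) with a progressive, locally bounded *control* $v$.

**The exact process.** Let $P$ be the law of (6) with $v=0$. It is the law of
$$x_\tau=X_0+\sqrt t\,\xi_\tau,\qquad d\xi=-\tfrac12\xi\,d\tau+d\tilde W,$$
where $\xi_\tau=B_t/\sqrt t$ is a stationary Ornstein–Uhlenbeck process independent of $X_0$. Since $dx=(X_0-x)\,d\tau+\sqrt t\,d\tilde W$, comparison with (6) gives
$$dW=d\tilde W+g\,d\tau,\qquad g_\tau=\frac{X_0-m_t(x_\tau)}{\sqrt t}.\tag{7}$$

**The posterior along a controlled path.** Write $\langle\cdot\rangle$ for integration in $y$ against $\rho_{t,x_\tau}$, and set
$$f=\frac{d\rho_{t,x_\tau}}{d\mu},\qquad z=\frac{y-x_\tau}{\sqrt t},\qquad w=z-\langle z\rangle,\qquad S=\langle ww^\top\rangle.$$
The unnormalized density $\tilde f=\exp(y\cdot x_\tau/t-|y|^2/2t)$ satisfies $d\tilde f=\tilde f\,y\cdot(m_t\,d\tau/t+dV/\sqrt t)$. Itô's formula then gives
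$$df=f\,w\cdot dV,\qquad dz=(z/2-\langle z\rangle)\,d\tau-dV.\tag{8}$$
We may integrate these identities in $y$ because $\mathcal M$ is compact.

**Lemma 4.** *Let $x$ be a controlled path with $|v|\le\alpha(0)$, and put $K_\tau=\langle e^{|z|^2/4}\rangle$. Then $x_\infty=\lim x_\tau$ exists almost surely and lies in $\mathcal M$. Moreover:*

*(i) $\sup_\tau\mathbb EK_\tau<\infty$, and $\sup_\tau K_\tau/(1+\tau)^2<\infty$ almost surely.*

*(ii) $\mathbb E[\,|x_\infty-x_\tau|^2\mid\mathcal F_\tau]\le Ct\log(C+K_\tau)$, and hence $\mathbb E|x_\infty-x_\tau|^2\le Ct$.*

*(iii) $|x_\infty-x_\tau|^2/t=O(\log\tau)$ almost surely as $\tau\to\infty$.*

## C Proofs

### C.1 Proofs of the theorems

#### C.1.1 Theorem 1

**Step 1: the keyed processes.** Choose $c_0\in(0,1]$ such that
$$\tfrac13\log\cosh\sqrt{D/(ed)}\ge c_0\sqrt D\qquad\text{for all }D\ge\gamma.$$
Put $\kappa=c_0\sqrt\gamma/4$ and $\Gamma_j=(\kappa r_j/\sqrt d)\,\mathbb Z^d$. For each $y$, choose measurably a point $q_j(y)\in\Gamma_j$ within distance $\kappa r_j$ of $y$. A closed ball of radius $2r_j$ contains at most $k_0=k_0(d)$ points of $\Gamma_j$.

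We work under $P$. For $q\in\Gamma_j$ and $\tau\in[j-1,j]$, define
$$\omega_{jq}(\tau)=\mathbf 1\{|x_{j-1}-q|\le2r_j\}\;\mathbf 1\{|q-m_t(x_\tau)|>\kappa r_j\}\;\frac{q-m_t(x_\tau)}{|q-m_t(x_\tau)|}.$$
Let $N_{jq}(\tau)$ be the martingale $\theta\alpha_j\int_{j-1}^\tau\omega_{jq}\cdot dW$, stopped when its absolute value reaches $1$. The constant $\theta\in(0,1]$ is chosen in Step 2. On each path and for each $j$, at most $k_0$ of these martingales are nonzero.

The key $\sigma=(\sigma_{jq})$ consists of independent fair signs, with law $\nu$. Put
$$Z_j(\tau)=1+\frac1{2k_0}\sum_{q\in\Gamma_j}\sigma_{jq}N_{jq}(\tau)\in[\tfrac12,\tfrac32].$$
For a fixed key, let $Q_\sigma$ have density $\prod_{j\le n}Z_j(j)$ with respect to $P$ on $\mathcal F_n$. By Girsanov's theorem, $x$ is a controlled path under $Q_\sigma$. Its control on $[j-1,j]$ satisfies $|v|\le\theta\alpha_j\le\alpha(\tau)$. Let $\mu_\sigma$ be the law of $x_\infty$ under $Q_\sigma$.

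The joint law $\Pi=\nu(d\sigma)Q_\sigma(dx)$ has a second description. First draw the path from $P$. Then draw the blocks $(\sigma_{jq})_q$ independently over $j$, with density $Z_j(j)$ relative to fair signs. This is a probability density because $Z_j(j)$ averages to $1$ over the signs. The two descriptions agree on the first $n$ blocks and $\mathcal F_n$ for every $n$, so they define the same law. Therefore
$$\int\mu_\sigma\,\nu(d\sigma)=\mu,\qquad\mathbb E_\Pi[\sigma_{jq}\mid x]=\frac{N_{jq}(j)}{2k_0}.\tag{9}$$

**Step 2: the endpoint is correlated with the key.** Condition on $x_\infty=y$, and define
$$b_j(y)=\mathbb E_\Pi[\sigma_{j,q_j(y)}\mid x_\infty=y].$$
We claim that, for $\mu$-almost every $y$ and every $j$ active for $y$,
$$b_j(y)\ge c\min\big\{1,\ \alpha_j\sqrt{D^j(y)}\big\}.\tag{10}$$

Let $q=q_j(y)$. By (7), before it is stopped, $N_{jq}=\tilde N+A$, where
$$\tilde N(\tau)=\theta\alpha_j\int_{j-1}^\tau\omega_{jq}\cdot d\tilde W,\qquad A(\tau)=\theta\alpha_j\int_{j-1}^\tau\omega_{jq}\cdot g\,du.$$
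On the event $|x_{j-1}-q|\le2r_j$, the bounds $|y-q|\le\kappa r_j$ and $r_j\le\sqrt t$ give
$$\omega_{jq}\cdot g\ge\frac{(|q-m_t(x_\tau)|-\kappa r_j)_+}{\sqrt t}\ge(|g|-2\kappa)_+.$$
Off this event, $\omega_{jq}=0$. Thus $A$ is nondecreasing. The event contains $\{|\xi_{j-1}|\le1/2\}$.

For $\tau\in[j-1,j]$, monotonicity of $tD_t$ gives $D_t(y)\ge D^j(y)/e$. By Lemma 2, there is a unit ball in $B(0,4)$, depending only on $y$ and $\tau$, such that
$$|g_\tau|\ge c_0\sqrt{D^j(y)}\ge4\kappa$$
whenever $\xi_\tau$ lies in that ball. Set
$$\ell=\mathbf 1\{|\xi_{j-1}|\le\tfrac12\}\int_{j-1/2}^j\mathbf 1\big\{|g_\tau|\ge c_0\sqrt{D^j(y)}\big\}\,d\tau.$$
The Ornstein–Uhlenbeck transition density at times in $[1/2,1]$ is bounded below on bounded sets. Hence $\mathbb E\ell\ge2c_1$ for some $c_1=c_1(d)>0$. As $\ell\le1$, we have $\ell\ge c_1$ with probability at least $c_1$. On that event,
$$A(j)\ge\tfrac12\theta c_0c_1\alpha_j\sqrt{D^j(y)}.$$

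Doob's inequality bounds the probability of $\sup|\tilde N|>1/2$ by $4\theta^2\alpha(0)^2$. Choose $\theta$ so that this is at most $c_1/2$. If $\sup|\tilde N|\le1/2$, the stopped value of $A$ is at least $\min\{1/2,A(j)\}$. The stopped value of $A$ is always nonnegative, and the stopped value of $\tilde N$ has mean zero. Together with (9), this proves (10).

**Step 3: a separating test.** By (10) and Lemma 3,
$$V_n(y):=\sum_{j\le n}b_j(y)^2\longrightarrow\infty\qquad\text{for }\mu\text{-almost every }y\notin G.$$
For such $y$ and large $n$, define
$$T_n(\sigma,y)=\frac1{V_n(y)}\sum_{j\le n}b_j(y)\,\sigma_{j,q_j(y)}.$$
Under $\nu$, this statistic has mean $0$ and variance $1/V_n$.

Under $\Pi(\cdot\mid x_\infty=y)$ it has mean $1$. To bound its variance, note that $N_{jq}(j)$ is then a function of $\xi|_{[j-1,j]}$, bounded by $1$. Different blocks of the key are independent given the path. The Markov property of $\xi$ and its spectral gap $1/2$ therefore give
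$$\big|\operatorname{Cov}(\sigma_{j,q_j(y)},\sigma_{l,q_l(y)})\big|\le e^{-(l-j-1)/2}\qquad(l>j).$$
So the variance of $T_n$ is at most $C/V_n$.

Let $n_k(y)$ be the first $n$ with $V_n(y)\ge2^k$, and consider the measurable set
$$E=\{(\sigma,y):\ y\notin G,\ V_n(y)\to\infty,\ T_{n_k(y)}(\sigma,y)\to0\}.$$
Chebyshev's inequality and the Borel–Cantelli lemma give
$$(\nu\otimes\mu)(E)=\mu(\mathcal M\setminus G),\qquad\Pi\big((\sigma,x_\infty)\in E\big)=0.$$
By Fubini's theorem, for almost every key the section $E_\sigma$ carries $\mu|_{\mathcal M\setminus G}$ and is $\mu_\sigma$-null.

**Step 4: a smooth score.** Fix a key. By A.2, we can replace its control by $\hat v(x,\tau)=\mathbb E_{Q_\sigma}[v_\tau\mid x_\tau=x]$ without changing the one-time marginals. We choose a version with $|\hat v|\le\alpha_j$ on $(j-1,j]$. Both processes converge by Lemma 4, so their limits have the same law. This proves (ii).

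Now fix a key for which the singularity holds. On each set $\mathbb R^d\times(j-1,j)$, choose a smooth, compactly supported $\tilde v$ with $|\tilde v|\le\alpha_j$ and
$$\mathbb E_P\int_{j-1}^j|\tilde v-\hat v|^4(x_\tau,\tau)\,d\tau\le4^{-j}e^{-\alpha(0)^2j}.$$
On $\mathcal F_j$, the laws with controls $\hat v$ and $\tilde v$ have $P$-densities with second moment at most $e^{\alpha(0)^2j}$. By Cauchy–Schwarz, $\mathbb E\int_{j-1}^j|\tilde v-\hat v|^2d\tau\le2^{-j}$ under either law. The two laws are therefore equivalent by A.1. The score $\nabla\log p_t+\tilde v/\sqrt t$ proves (i). ∎

The construction hides one weakly readable sign at each active scale. Because each factor $Z_j$ is linear in the key, averaging over keys returns the exact path law. All estimates can then be made for the unperturbed process.

#### C.1.2 Theorem 2

**Step 1: another path with the same endpoint.** Let $Q$ be the law of (6) for an admissible score. Define
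$$\delta_\tau=\int_0^\tau e^{-(\tau-u)/2}v_u\,du,\qquad x'_\tau=x_\tau-\sqrt t\,\delta_\tau.$$
Assumption 2 gives $|\delta_\tau|\le4\alpha(\tau)$ on every path. Since $d(\sqrt t\,\delta)=\sqrt t\,(v-\delta)\,d\tau$, the process $x'$ is a controlled path with control
$$v'_\tau=\frac{m_t(x_\tau)-m_t(x'_\tau)}{\sqrt t}.$$
This control is locally bounded because $\mathcal M$ is compact.

Let $Q'$ have density process $\mathcal E(-\int v'\cdot dW)$ with respect to $Q$. Under $Q'$, the process $x'$ has law $P$. The common limit $x_\infty$ of $x$ and $x'$ thus has law $\mu_{\rm sample}$ under $Q$ and law $\mu$ under $Q'$. By A.1, it suffices to prove that, under both measures,
$$\int_0^\infty|v'|^2\,d\tau<\infty\quad\text{almost surely on }\{x_\infty\in G\}.\tag{11}$$

Fix one of the two measures. Under it, $x'$ has control $\chi v'$, where $\chi=1$ for $Q$ and $\chi=0$ for $Q'$. From now on, $W$ denotes the corresponding Brownian motion, and $\langle\cdot\rangle,f,z,w,S$ refer to $x'$.

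**Step 2: tail bounds.** Put
$$\tilde K=\langle e^{|z|^2/8}\rangle,\qquad\Xi=\frac{2|x'_\tau-x_\infty|^2}t+\langle|z|^2\rangle.$$
We claim that
$$\sup_\tau\frac{\tilde K_\tau}{(1+\tau)^4}<\infty\ \text{a.s.},\qquad\sup_\tau\mathbb E\,\Xi_\tau<\infty,\qquad\Xi_\tau=O(\log\tau)\ \text{a.s.}\tag{12}$$
By Jensen's inequality, $\langle|z|^2\rangle\le8\log\tilde K$. Under $Q'$, the claim follows from Lemma 4 applied to $x'$.

Under $Q$ we apply Lemma 4 to $x$. Write $\hat z=(y-x_\tau)/\sqrt t$, and let $K$ be the quantity of that lemma for $x$. Then
$$\tilde K=\frac{\int e^{|\hat z+\delta|^2/8-\delta\cdot\hat z}\,d\rho_{t,x_\tau}}{\int e^{-\delta\cdot\hat z}\,d\rho_{t,x_\tau}}\le CK\int e^{\delta\cdot\hat z}\,d\rho_{t,x_\tau}\le CK^2,$$
and (12) follows again.

**Step 3: the size of the new control.** The posterior at $x$ is the posterior at $x'$ tilted by $e^{\delta\cdot w}$. Since $\langle w\rangle=0$ and $\langle e^{\delta\cdot w}\rangle\ge1$,
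$$|v'|=\frac{|\langle w(e^{\delta\cdot w}-1)\rangle|}{\langle e^{\delta\cdot w}\rangle}\le|\delta|\,\big\langle|w|^2e^{|\delta||w|}\big\rangle.$$
Fix $n\ge2$ and suppose that $\tilde K_\tau\le n(1+\tau)^4$. Put $R^2=16\log(n(1+\tau)^5)$. Then $|\langle z\rangle|\le R$, and Assumption 3 gives $|\delta|R\le C_n$.

The region $|z|\le R$ contributes at most $C_n\operatorname{tr}S$ to the last average. For $|z|>R$ we have $|w|\le2|z|$, so
$$|w|^2e^{|\delta||w|}\le Ce^{|z|^2/16}\le Ce^{-R^2/16}e^{|z|^2/8}.$$
This region contributes at most $C/(1+\tau)$. Hence there is a constant $\lambda=\lambda_n>0$ such that
$$|v'|^2\le\lambda\alpha^2\big(\operatorname{tr}(S^2)+(1+\tau)^{-2}\big)\qquad\text{whenever }\tilde K_\tau\le n(1+\tau)^4.\tag{13}$$

**Step 4: an entropy identity.** Let $H=\langle\log f\rangle$. In the following formulas, dots denote integrals against $dV=dW+\chi v'\,d\tau$. By (8),
$$dH=\tfrac12\operatorname{tr}S\,d\tau+\dots,\qquad d\langle y\rangle=\sqrt t\,S\,dV.$$
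Since $t\operatorname{tr}S=\langle|y|^2\rangle-|\langle y\rangle|^2$, we also have
$$d\operatorname{tr}S=\big(\operatorname{tr}S-\operatorname{tr}(S^2)\big)d\tau+\dots$$
Define $\Psi=2H-\operatorname{tr}S$ and $U_\tau=\int_0^\tau\alpha^2\,d\Psi$. For some continuous adapted process $b$,
$$dU=\alpha^2\operatorname{tr}(S^2)\,d\tau+b\cdot(dW+\chi v'\,d\tau).\tag{14}$$

We show that $U$ is almost surely bounded on $\{x_\infty\in G\}$. The quantity $H$ is a relative entropy and $\log f\le I_t(x'_\tau)$. Using $|y-x'_\tau|^2\le2|y-x_\infty|^2+2|x'_\tau-x_\infty|^2$, we get
$$0\le H\le I_t(x'_\tau)\le I_{t/2}(x_\infty)+|x'_\tau-x_\infty|^2/t.$$
Thus $|\Psi|\le2I_{t/2}(x_\infty)+\Xi$. Integration by parts gives
$$|U_\tau|\le\alpha(0)^2|\Psi_0|+\alpha(\tau)^2|\Psi_\tau|+\int_0^\infty|\Psi|\,d(-\alpha^2).$$
If $x_\infty\in G$, the contribution of $I_{t/2}(x_\infty)$ is bounded by (5), because $\alpha(\tau)\le2^{1/4}\alpha(\tau+\log2)$. By (12) and Assumption 3, $\alpha^2\Xi$ is almost surely bounded. Finally, $\int\Xi\,d(-\alpha^2)$ has finite expectation, because $d(-\alpha^2)$ is a finite measure.

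**Step 5: finite energy.** Let $\zeta_n$ be the first time at which $|U|\ge n$ or $\tilde K_\tau\ge n(1+\tau)^4$. Take $\lambda$ from (13). Before $\zeta_n$, the drift of $e^{\lambda U}$ is
$$\lambda e^{\lambda U}\Big(\alpha^2\operatorname{tr}(S^2)+\chi\,b\cdot v'+\frac\lambda2|b|^2\Big)\ge\lambda e^{\lambda U}\Big(\frac{|v'|^2}{2\lambda}-\frac{\alpha(0)^2}{(1+\tau)^2}\Big).$$
Here we used (13), (14) and $\chi\,b\cdot v'+\lambda|b|^2/2\ge-|v'|^2/(2\lambda)$.

Up to $\zeta_n$, the process $e^{\lambda U}$ stays in $[e^{-\lambda n},e^{\lambda n}]$. Localizing its martingale part and taking expectations gives $\mathbb E\int_0^{\zeta_n}|v'|^2d\tau<\infty$. By (12) and Step 4, almost every path with $x_\infty\in G$ has $\zeta_n=\infty$ for some $n$. This proves (11). ∎

The reverse drift absorbs the displacement $\delta$, except for the part that changes the denoiser. That part is controlled by the posterior covariance. Identity (14) relates the covariance to the entropy gained by the posterior, which is the quantity measured by the test (3).

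#### C.1.3 Theorem 3

Since Assumption 3 fails and $\alpha$ is nonincreasing, there are integers $n_k$, $k\ge1$, with
$$n_{k+1}\ge4n_k,\qquad\alpha(4n_k)\sqrt{\log n_k}\ge4^k.$$
Let $\mu$ give mass $1-\eta$ to $0$, and mass $w_k=\eta2^{-k}/(3n_k)$ to each point $r_j$ with $n_k<j\le4n_k$. Every point of $\mathcal M$ is an atom, so $G=\mathcal M$.

Let $Q$ be the law of (6) with $v=\alpha$. Put $\pi_\tau=\rho_{t,x_\tau}(\{0\})$ and $h=m_t(x_\tau)/\sqrt t\ge0$. By (8),
$$\pi_\tau=\pi_0\,\mathcal E\Big(-\int h\,dW\Big)_\tau\exp\Big(-\int_0^\tau\alpha h\,du\Big).$$
Let $\tilde Q$ have density process $(1-\eta)^{-1}\pi_0\,\mathcal E(-\int h\,dW)$ with respect to $Q$. Then
$$\mathbb E_Q\pi_\tau=(1-\eta)\,\mathbb E_{\tilde Q}\exp\Big(-\int_0^\tau\alpha h\,du\Big).\tag{15}$$
Under $\tilde Q$, the point $x_0$ is standard normal and $dx=-x\,d\tau+\sqrt t\,(\alpha\,d\tau+d\tilde W)$. Hence $x_\tau/\sqrt t=\xi_\tau+\delta_\tau$, where $\xi$ is a stationary Ornstein–Uhlenbeck process and $\delta$ is deterministic with $0\le\delta\le4\alpha(0)$.

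We show that $\int_0^\infty\alpha h\,d\tau=\infty$ almost surely under $\tilde Q$. Let $n=n_k$ be large, and put $R=\sqrt{\log n}/10$. By the law of the iterated logarithm, with probability tending to one,
$$\sup_{\tau\le3n}|\xi_\tau+\delta_\tau|\le2\sqrt{\log n}.$$
Work on this event, with $\tau\in[2n,3n]$. An atom at $a\sqrt t$ has unnormalized posterior weight equal to its mass times $e^{a(\xi+\delta)-a^2/2}$.

The atoms with $a<1/R$ have total weight at most $e^{20}$. There are at most $1+4\log R$ atoms with $1/R\le a\le R$. Each has mass $w_k\le1/n$, and therefore weight at most $n^{-4/5}$. So the total weight of the atoms with $a\le R$ is bounded by a constant.

Let $a_\tau$ be the rescaled position of the atom in $(Re^{-1/2},R]$. Atoms to its right can only increase the posterior probability of $\{a\ge a_\tau\}$. Since $\delta\ge0$,
$$h_\tau\ge cRw_kF_\tau,\qquad F_\tau=e^{a_\tau\xi_\tau-a_\tau^2/2}.$$
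Without restricting to the event above, we have $\mathbb EF_\tau=1$ and
$$\operatorname{Cov}(F_\tau,F_u)=\exp\big(a_\tau a_ue^{-|\tau-u|/2}\big)-1\le e^{R^2}e^{-|\tau-u|/2}.$$
Thus $\int_{2n}^{3n}F\,d\tau$ has mean $n$ and variance at most $4n^{1.01}$. With probability tending to one as $k\to\infty$,
$$\int_{2n}^{3n}\alpha h\,d\tau\ge c\,\alpha(4n)\,R\,w_k\,n\ge c'\eta\,2^k.$$
This proves the divergence, and (15) gives $\mathbb E_Q\pi_\tau\to0$.

Finally, $\pi_\tau\ge(1-\eta)e^{-x_\tau^2/2t}$. For every $L>0$, Lemma 4(ii) gives
$$Q(x_\infty=0)\le Q(|x_\tau|\le L\sqrt t)+\frac C{L^2}\le\frac{e^{L^2/2}}{1-\eta}\,\mathbb E_Q\pi_\tau+\frac C{L^2}.$$
Let $\tau\to\infty$ and then $L\to\infty$. ∎

Here the posterior notices light atoms at a distance of order $\sqrt{t\log\log(1/t)}$. The effect of the error on their odds grows with this distance, which explains the scale in Assumption 3.

### C.2 Proofs of the lemmas and the corollary

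We begin with Lemma 4, on which Lemma 1 depends.

**Proof of Lemma 4.** For smooth $\varphi$, (8) gives
$$d\langle\varphi(z)\rangle=\tfrac12\langle\Delta\varphi-z\cdot\nabla\varphi\rangle\,d\tau+\langle\varphi w-\nabla\varphi\rangle\cdot dV.$$
Take $\varphi=e^{|z|^2/4}$. Both $|z|$ and $\varphi$ increase with $|z|$, so $\langle|z|\rangle\langle\varphi\rangle\le\langle|z|\varphi\rangle$. The drift of $K$ is therefore at most
$$\Big\langle\Big(\frac d4-\frac{|z|^2}8+\frac32\alpha(0)|z|\Big)\varphi\Big\rangle\le C-K.$$
Also $\mathbb EK_0=2^{d/2}$. By localization and Fatou's lemma, both
$$e^\tau(K_\tau-C)\qquad\text{and}\qquad\frac{K_\tau}{(1+\tau)^2}+\frac C{1+\tau}$$
are supermartingales. This proves (i), together with the bound $\mathbb E[K_u\mid\mathcal F_\tau]\le C+K_\tau$ for $u\ge\tau$.

By Jensen's inequality, $\langle|z|^2\rangle\le4\log K$. Hence (6) can be integrated to infinity:
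$$x_\infty-x_\tau=\int_\tau^\infty e^{-u/2}(\langle z\rangle_u+v_u)\,du+\int_\tau^\infty e^{-u/2}\,dW_u.$$
Cauchy–Schwarz and the conditional bound on $K_u$ give (ii). As a function of $t$, the last integral is a Brownian motion. Its law of the iterated logarithm, together with (i), gives (iii). Finally, $\operatorname{dist}(x_\tau,\mathcal M)^2\le t\langle|z|^2\rangle\to0$. ∎

**Proof of Lemma 1.** Lemma 4 gives convergence to a point of $\mathcal M$. Fix $y\in\mathcal M$ and $r>0$. The event $|x_\tau-y|<r$ has positive probability by Girsanov's theorem. On this event,
$$\log K_\tau\le I_t(x_\tau)\le2r^2/t-\log\mu(B(y,r)).$$
For small $t$, Lemma 4(ii) therefore bounds the conditional second moment of $x_\infty-x_\tau$ by $Cr^2$. Hence $\mu_{\rm sample}(B(y,C'r))>0$, with $C'$ independent of $r$. ∎

**Proof of Lemma 2.** Assume $D=D_t(y)>0$, since otherwise there is nothing to prove. Put $z=(x-y)/\sqrt t$ and
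$$\Lambda(\xi)=\log\int e^{\xi\cdot z}\rho_{t,y}(dx).$$
This function is convex, $\Lambda(0)=0$, and $m_t(y+\sqrt t\,\xi)-y=\sqrt t\,\nabla\Lambda(\xi)$.

Some coordinate satisfies $\int z_i^2\,d\rho_{t,y}\ge D/d$. Since $u\mapsto\cosh\sqrt u$ is convex and increasing, $\int\cosh z_i\,d\rho_{t,y}\ge\cosh\sqrt{D/d}$. Thus some unit vector $a$ has $\Lambda(a)\ge L:=\log\cosh\sqrt{D/d}$. Convexity gives $|\nabla\Lambda(a)|\ge L$.

Let $n=\nabla\Lambda(a)/|\nabla\Lambda(a)|$. For $\xi\in B(a+2n,1)\subset B(0,4)$, monotonicity of the gradient gives
$$3|\nabla\Lambda(\xi)|\ge\nabla\Lambda(\xi)\cdot(\xi-a)\ge\nabla\Lambda(a)\cdot(\xi-a)\ge L.\qquad∎$$

**Proof of Lemma 3.** Write $I^j=I_{e^{-j}}$, and let $F(y)$ be the sum in the lemma. Fix $N$ and let $\mu'$ be the restriction of $\mu$ to $\{F\le N\}$. It suffices to show that $\mu'$-almost every point lies in $G$.

Suppose that $j$ is quiet for $y$, and put $Z=e^{-I^j(y)}$. By Markov's inequality, the posterior $\rho_{e^{-j},y}$ gives mass at most $4\gamma$ to the complement of $B(y,r_j/2)$. Hence
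$$\mu\big(B(y,3r_j)\setminus B(y,r_j/2)\big)\le4\gamma e^{9/2}Z<(1-4\gamma)Z\le\mu(B(y,r_j/2)).\tag{16}$$
Together with (4), this gives
$$\big|I^j(y)+\log\mu(B(y,r_j))\big|\le1.\tag{17}$$
It also shows that $j$ is active for every $x$ with $r_j\le|x-y|\le2r_j$. Otherwise (16), applied at both points, would make each of $B(x,r_j/2)$ and $B(y,r_j/2)$ strictly heavier than the other.

For $y\in\operatorname{supp}\mu'$, put
$$\ell_j(y)=\log\frac{\mu'(B(y,r_{j-1}))}{\mu'(B(y,r_j))}\ge0,$$
where $r_0=1$. If $j$ is quiet for $y$, then $r_{j-1}<2r_j$ and the preceding observation give
$$\ell_j(y)\le\frac{\mu'\{x\in B(y,2r_j):\ j\text{ active for }x\}}{\mu'(B(y,r_j))}.$$
Covering $B(x,2r)$ by $C$ sets of diameter less than $r$ shows that $\int_{B(x,2r)}\mu'(dy)/\mu'(B(y,r))\le C$. By Fubini's theorem,
$$\int\sum_{j\text{ quiet for }y}\alpha_j^2\ell_j(y)\,\mu'(dy)\le C\int\sum_{j\text{ active for }x}\alpha_j^2\,\mu'(dx)\le\frac{CN}\gamma.\tag{18}$$

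Fix $y$ with $F(y)\le N$ for which the sum on the left of (18) is finite and which is a density point of $\{F\le N\}$. By A.3, this covers $\mu'$-almost every point. By (17), the numbers $\eta_j=I^j(y)+\log\mu'(B(y,r_j))$ satisfy $|\eta_j|\le C_y$ for quiet $j$.

By (5) and Assumption 2, it remains to show that
$$\sum_{j\ge2}\alpha_j^2\big(I^j(y)-I^{j-1}(y)\big)<\infty.$$
Monotonicity of $tD_t$ gives $I^j-I^{j-1}\le(e/2)D^{j-1}$. If $j-1$ is quiet and $j$ is active, then $D^{j-1}\le D^j$. So the terms for which at least one of $j-1,j$ is active sum to at most $CF(y)$.

For the other terms, $I^j-I^{j-1}=\ell_j+\eta_j-\eta_{j-1}$. The contribution of the $\ell_j$ is finite by the choice of $y$. If $p,\dots,q$ are all quiet, summation by parts gives
$$\Big|\sum_{j=p+1}^q\alpha_j^2(\eta_j-\eta_{j-1})\Big|\le2C_y\alpha_p^2.$$
Every maximal run of quiet indices starts at $1$ or follows an active index. The sum of $\alpha_p^2$ over the starting points of these runs is thus at most $\alpha_1^2+F(y)/\gamma$. All partial sums of the series are bounded, so $y\in G$. ∎

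**Proof of Corollary 1.**

(a) By (4), for almost every $y$ we have $i(\tau)\ge c_y\tau-C_y$ with $c_y>0$. Since $\int_0^\infty\alpha^2d\tau=\int_0^1\varepsilon^2dt=\infty$, formula (5) gives $\mu(G)=0$. Apply Theorem 1.

(b) For every $y$, $I_t(y)$ increases to infinity as $t\downarrow0$. By Dini's theorem applied to $e^{-I_t}$, this is uniform on $\mathcal M$. Choose widely spaced times $\tau_n\to\infty$ with $\min_{\mathcal M}I_{e^{-\tau_n}}\ge n^3$. Choose $\alpha$ satisfying Assumption 2 with $\alpha(\tau_n)=1/n$. Then $\varepsilon=o(t^{-1/2})$, and $G$ is empty by (5). Apply Theorem 1.

(c) Two points whose bits first differ at index $k$ are at distance between $\frac123^{-k^p}$ and $\frac323^{-k^p}$. Hence $-\log\mu(B(y,r))\asymp(\log(1/r))^{1/p}$ for small $r$, uniformly on $\mathcal M$. By (4), $i(\tau)\asymp\tau^{1/p}$ for large $\tau$. By (5), $G=\mathcal M$ if $2\beta>1/p$, and $G$ is empty otherwise. Apply Theorems 1 and 2 and Lemma 1.

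(d) Atoms lie in $G$, so this follows from Theorems 2 and 3. ∎
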